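# THE COST OF OVERESTIMATED CONSTANTS IN HYBRID AND SHRINKING EXTRAGRADIENT METHODS FOR SPLIT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid and shrinking extragradient methods of Chidume and Nnakwe need only upper bounds for a squared operator norm and a Lipschitz constant. We determine the worst-case number of iterations, at a fixed small relative residual, when these constants are overestimated by factors $\kappa_1,\kappa_2\ge2$. For finite families in Hilbert spaces, it has order $\kappa_1^2+\kappa_2^4/\kappa_1^2$ for both methods. We call a problem separated if each member of the family is a single convex constraint, fixed point condition or unconstrained monotone equation. For such problems the order is $\kappa_2^2$ for the hybrid method when $\kappa_1\le\kappa_2$, and $\kappa\log\kappa$ for the shrinking method, where $\kappa=\max\{\kappa_1,\kappa_2\}$. With a common nonincreasing normalized step size $\tau_n\le1/2$, the shrinking method solves every separated problem if and only if $\sum\tau_n/\log(n+1)=\infty$. This condition is necessary already in $\mathbb R^5$. The logarithm persists for separated equilibrium problems and disappears for separated problems with gradient mappings.

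**Keywords.** Hybrid method; Lower bounds; Quadratic variation; Shrinking projection method; Split variational inequalities.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65K15.

## 1. INTRODUCTION

Let $A$ be a nonzero bounded linear map between real Hilbert spaces $H_1$ and $H_2$. For $i=1,\dots,N$, let $M_i\subset H_1$ be nonempty, closed and convex, let $B_i:M_i\to H_1$ be monotone and $L$-Lipschitz, and let $T_i:H_2\to H_2$ be nonexpansive. Write $F(T)$ for the fixed point set of $T$, and $VI(M,B)$ for the set of $z\in M$ with $\langle Bz,x-z\rangle\ge0$ for all $x\in M$. The generalized split feasibility problem asks for a point of
$$\mathcal D=\Big\{z\in\bigcap_{i=1}^N VI(M_i,B_i):\ Az\in\bigcap_{i=1}^N F(T_i)\Big\}.\tag{1.1}$$
Taking $T_i=I$ gives the common solutions problem of [5]. Taking projected forward steps for the $T_i$ gives split variational inequalities [4] whose mappings on $H_2$ are inverse strongly monotone.

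In 1976, Korpelevich [12] introduced the extragradient method. Nadezhkina and Takahashi [15] made it strongly convergent by means of the hybrid projection step, which goes back to Haugazeau [9] (see also [2, 16]). In 2008, Takahashi, Takeuchi and Kubota [19] introduced the shrinking projection step. Starting from a weak convergence theorem of Tian and Jiang [20], Chidume and Nnakwe [6] applied both steps to (1.1). We write their algorithms with variable step sizes. Given $v_1=v\in H_1$, put
$$\begin{cases}y_n^i=P_{M_i}(v_n-\lambda_nA^*(I-T_i)Av_n),\\ u_n^i=P_{M_i}(y_n^i-\delta_nB_iy_n^i),\\ t_n^i=P_{M_i}(y_n^i-\delta_nB_iu_n^i),\\ K_n^i=\{z:\|t_n^i-z\|\le\|v_n-z\|\},\qquad K_n=\bigcap_{i=1}^NK_n^i,\\ W_n=\{z:\langle z-v_n,v-v_n\rangle\le0\}.\end{cases}\tag{1.2}$$
The hybrid algorithm (H) and the shrinking algorithm (S) are
$$\text{(H)}\quad v_{n+1}=P_{K_n\cap W_n}v,\qquad\qquad\text{(S)}\quad v_{n+1}=P_{K_1\cap\dots\cap K_n}v.$$

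**Theorem 1.1** ([6, Theorems 3.1 and 3.3]). *If $\mathcal D\ne\emptyset$, $\lambda_n\equiv\lambda\in(0,\|A\|^{-2})$ and $\delta_n\equiv\delta\in(0,L^{-1})$, then both algorithms converge strongly to $P_{\mathcal D}v$.*

Chidume and Nnakwe close by observing that $\|A\|$ and $L$ may be replaced by arbitrary upper bounds. We determine what this freedom costs, and how quickly the bounds may deteriorate during a run before Theorem 1.1 fails.

Replacing $A,T_i,B_i$ by $A/\|A\|$, $T_i(\|A\|\,\cdot)/\|A\|$, $B_i/L$, and rescaling the steps, leaves the iterates unchanged. We may therefore assume $\|A\|\le1$ and $L=1$. Overestimates by factors $\kappa_1,\kappa_2\ge2$ then correspond to $\lambda=1/\kappa_1$ and $\delta=1/\kappa_2$. A problem is *separated* if each index $i$ carries at most one of $M_i,T_i,B_i$, the others being trivial. For steps in $(0,\frac12]$ and a fixed small relative residual, our results are as follows.

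| Problems | Algorithm | Worst-case order of the iteration count | Exact condition for solving all such problems |
|---|---|---|---|
| general | (H), (S) | $\kappa_1^2+\kappa_2^4/\kappa_1^2$ | $\sum\min\{\lambda_n,\delta_n^2/\lambda_n\}^2=\infty$, if $\delta_n/\lambda_n$ is monotone |
| separated | (H) | $\kappa_2^2$, if $\kappa_1\le\kappa_2$ | $\sum\delta_n^2=\infty$, if $\delta_n/\lambda_n$ is bounded |
| separated | (S) | $\kappa\log\kappa$, $\kappa=\max\{\kappa_1,\kappa_2\}$ | $\sum\frac{\lambda_n}{\log(n+1)}=\sum\frac{\delta_n}{\log(n+1)}=\infty$, if both steps are nonincreasing |

The lower bounds use, respectively, $N=3$ in $\ell^2$, $N=2$ in $\mathbb R^4$, and $N=3$ in $\mathbb R^5$. The fourth power arises because the split step and the extragradient step share one half-space and can cancel to first order. The logarithm measures the signed area that a sequence of finite quadratic variation can sweep out.

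The theorems in [5, 6, 15, 16, 19] keep the steps bounded away from zero. For shrinking projections with Mann steps, Kimura and Takahashi [11] require this only along a subsequence. Thresholds for vanishing resolvent parameters in viscosity methods are studied in [22]. The closest lower bounds known to us are those of Pang [17, Section 7], who used a pair of convex sets to make Haugazeau's algorithm converge slowly. We show that two convex sets can prescribe the entire trajectory of both algorithms, within a large class of sequences. Our treatment of area borrows from Young's integration theory at its critical exponent [21]; see also [10, 13, 14].

Section 2 collects the lemmas and Section 3 contains the main theorems. Section 4 treats equilibrium and optimization problems. Section 5 gives examples and a discussion.

## 2. PRELIMINARIES

A *problem* consists of data as in (1.1), with $\|A\|\le1$, $L=1$ and $\mathcal D\neq\emptyset$, together with a point $v\notin\mathcal D$. We put $z^*=P_{\mathcal D}v$ and $d=\|v-z^*\|$. An algorithm *solves* the problem if $v_n\to z^*$ in norm. Throughout, $\lambda_n,\delta_n\in(0,\frac12]$, and
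$$\theta_n=\min\{\lambda_n,\delta_n^2/\lambda_n\}\ \le\ \mu_n=\min\{\lambda_n,\delta_n\}.$$
We omit the subscript for constant steps. With $g_n^i=v_n-t_n^i$,
$$K_n^i=\{z:\langle g_n^i,v_n-z\rangle\ge\tfrac12\|g_n^i\|^2\}.\tag{2.1}$$
The letter $c$ denotes a sufficiently small positive absolute constant. In all our examples, $H_2=H_1$ and $A=I$. We regard $\mathbb C$ as a real Hilbert space with imaginary unit $\mathbf i$.

**Definition 2.1.** A problem is *separated* if each index is of one of these kinds:

1. a *constraint*: $T_i=I$ and $B_i=0$;
2. a *fixed point condition*: $M_i=H_1$ and $B_i=0$;
3. an *equation*: $M_i=H_1$ and $T_i=I$.

**Definition 2.2.** For $x\in H_1$ and $p=P_{M_i}x$, let
$$R_i(x)=\max\{\|x-p\|,\ \|(I-T_i)Ax\|,\ \|p-P_{M_i}(p-B_ip)\|\},\qquad R=\max_iR_i.$$
These residuals are 3-Lipschitz, and $R$ vanishes exactly on $\mathcal D$. An algorithm *stalls* if $R(v_n)\ge d/4$ for all $n$.

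Fix $\varepsilon\in(0,c/5]$. For constant steps $\lambda,\delta$, let $\nu_{\rm H}$ and $\nu_{\rm S}$ be the suprema, over all problems, of the first $n$ with $R(v_n)\le\varepsilon d$. Define $\nu^{\rm sep}_{\rm H}$ and $\nu^{\rm sep}_{\rm S}$ in the same way over separated problems. The sign $\asymp$ means equality up to positive factors depending only on $\varepsilon$.

**Lemma 2.1.** *Let $M$ be a nonempty closed convex subset of a Hilbert space $H$, let $B:M\to H$ be monotone and 1-Lipschitz, and let $0<\delta\le1$.*

1. ([12]; see [6, (3.7)]) *If $y\in M$, $u=P_M(y-\delta By)$ and $t=P_M(y-\delta Bu)$, then $\|t-z\|\le\|y-z\|$ for all $z\in VI(M,B)$.*
2. ([8]) *For $p\in M$ and $b\in H$, $\|p-P_M(p-\delta b)\|\ge\delta\|p-P_M(p-b)\|$.*
3. (Minty; see [3]) *If $z\in M$ and $\langle Bw,w-z\rangle\ge0$ for all $w\in M$, then $z\in VI(M,B)$.*
4. (Browder; see [3]) *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in F(T)$.*

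The next lemma follows the standard arguments for outer approximation methods [1, 2].

**Lemma 2.2.** *Both algorithms are well defined. With $\phi_n=\|v_n-v\|^2$, the following hold.*

1. *$\|v_n-z^*\|^2\le d^2-\phi_n$, $\ \|v_{n+1}-v_n\|^2\le\phi_{n+1}-\phi_n$ and $\|g_n^i\|\le2\|v_{n+1}-v_n\|$.*
2. *For (S), $\|v_m-v_n\|^2\le\phi_m-\phi_n$ whenever $m>n$.*
3. *An algorithm solves the problem if and only if $\liminf R(v_n)=0$.*

*Proof.* Let $z\in\mathcal D$ and $q=(I-T_i)Av_n$. Nonexpansiveness gives
$$\langle A^*q,v_n-z\rangle\ge\tfrac12\|q\|^2.\tag{2.2}$$
By Lemma 2.1(1),
$$\|t_n^i-z\|^2\le\|v_n-\lambda_nA^*q-z\|^2\le\|v_n-z\|^2-\tfrac12\lambda_n\|q\|^2.\tag{2.3}$$
Hence $\mathcal D\subset K_n$. The set onto which $v$ is projected at step $n$ lies in $W_{n+1}$. By induction, the iterates exist and $\mathcal D\subset W_n$.

Every $w\in W_n$ satisfies $\|w-v_n\|^2\le\|w-v\|^2-\phi_n$. This applies to $z^*$, to $v_{n+1}$ and, for (S), to every $v_m$ with $m>n$. Together with (2.1) for $z=v_{n+1}$, it proves (1) and (2).

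Suppose that $R(v_n)\to0$ along a subsequence, which we may take to converge weakly to some $x$. Along it, $p_n=P_{M_i}v_n$ and $p_n'=P_{M_i}(p_n-B_ip_n)$ also converge weakly to $x$, so $x\in M_i$. For $w\in M_i$, monotonicity and the projection inequality give
$$\langle B_iw,w-p_n'\rangle\ge\langle B_ip_n',w-p_n'\rangle\ge-2\|p_n-p_n'\|\,\|w-p_n'\|.$$
Lemma 2.1(3) and (4) now give $x\in\mathcal D$. Thus $d^2\le\|x-v\|^2\le\lim\phi_n$, and $v_n\to z^*$ by (1). The converse follows from the continuity of $R$. $\square$

**Lemma 2.3.** *For both algorithms, $\sum_n\theta_n^2R(v_n)^4\le800^2d^4$. For separated problems, $\theta_n$ may be replaced by $\mu_n$.*

*Proof.* Fix $n,i$ and suppress these indices. Put $p=P_Mv_n$, $q=(I-T)Av_n$ and $r=R_i(v_n)\le3d$. Since $t\in M$, both $\|v_n-p\|$ and $\|p-t\|$ are at most $\|g\|$. From (2.3),
$$\lambda\|q\|^2\le4d\|g\|.\tag{2.4}$$
We also have $\|y-p\|\le\lambda\|q\|$ and $\|u-t\|\le\frac12\|y-u\|$. Therefore $\|y-u\|\le2\|y-t\|\le2\|g\|+2\lambda\|q\|$, and Lemma 2.1(2) gives
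$$\delta\|p-P_M(p-Bp)\|\le\|y-u\|+3\|y-p\|\le2\|g\|+5\lambda\|q\|.$$
Considering which term attains the maximum in $R_i$, we obtain one of
$$\|g\|\ge r,\qquad\|g\|\ge\frac{\lambda r^2}{4d},\qquad\|g\|\ge\frac{\delta r}4,\qquad\|q\|\ge\frac{\delta r}{10\lambda}.$$
By (2.4), each implies $\|g\|\ge\theta r^2/(400d)$. In a separated problem the last alternative is not needed, because $B\ne0$ forces $q=0$. The first three imply the same bound with $\mu$. Now sum, using Lemma 2.2(1). $\square$

**Remark 2.1** (Damping). Let $0<\gamma\le1$. Replacing every $B_i$ by $\gamma B_i$ changes the iterates exactly as replacing $\delta_n$ by $\gamma\delta_n$ does. Likewise, replacing $T_i$ by $(1-\gamma)I+\gamma T_i$ corresponds to replacing $\lambda_n$ by $\gamma\lambda_n$. Each operation preserves $\mathcal D$ and separatedness, and the new residual is at least $\gamma R$ by Lemma 2.1(2). A stall for the reduced steps therefore gives a problem with $R(v_n)\ge\gamma d/4$ for the original steps.

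**Remark 2.2** (Truncation). Steps equal to $(\lambda,\delta)$ for $n\le m$ and to $2^{m-n}(\lambda,\delta)$ for $n>m$ have constant ratio, and they produce the same $v_1,\dots,v_{m+1}$ as constant steps. If $f$ is one of
$$\lambda^2,\quad\delta^2,\quad\delta^4/\lambda^2,\quad\lambda/\log(1/\lambda),\quad\delta/\log(1/\delta),$$
then $\sum f(\lambda_n,\delta_n)\le(m+1)f(\lambda,\delta)$. Hence a construction that stalls when $\sum f(\lambda_n,\delta_n)\le c$ gives, for constant steps, $R(v_n)\ge d/4$ for all $n\le c/f(\lambda,\delta)$.

**Definition 2.3.** Let $\alpha=10^{-4}$. A *mesh* is a positive sequence $\{h_n\}$ with
$$h_1\ge\alpha,\qquad\sum h_n\le\frac1{25},\qquad0.99\le\frac{h_{n+1}}{h_n}\le\frac1{0.99}.$$
We write $\sigma_{kl}=h_k+\dots+h_{l-1}$ and $\sigma_{kk}=0$.

Every nonnegative sequence with $\sum a_n\le\alpha$ is dominated by a mesh, namely $h_n=0.99^{n-1}\alpha+\sum_k0.99^{|n-k|}a_k$. The following lemma is our main tool for lower bounds.

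**Lemma 2.4** (Steering). *Let $H_1=E\oplus\mathbb Re$ be an orthogonal sum with $\|e\|=1$, let $A=I$, and let $\{h_n\}$ be a mesh. Let $z,v_1,v_2,\ldots\in E$, with $v_k\ne v_1$ for $k\ge2$, and put $\omega_k=(v_{k+1}-v_1)/\|v_{k+1}-v_1\|$. Let $M_3,B_3,T_3$ be data with $z\in VI(M_3,B_3)\cap F(T_3)$, and compute $g_k^3$ from $v_k$ by (1.2). Suppose that, for all $k<l$,*

*(a) $|\langle\omega_j,v_l-v_k\rangle-\sigma_{kl}|\le\sigma_{kl}/100$ for $j\in\{k,l\}$;*

*(b) $\langle\omega_k,z-v_k\rangle\ge3h_k$;*

*(c) $\langle g_k^3,v_k-v_l\rangle\ge\frac12\|g_k^3\|^2$.*

*Then there are closed convex sets $M_1,M_2$ containing $z$ such that, with $B_1=B_2=0$, $T_1=T_2=I$ and $v=v_1$, both algorithms generate $\{v_n\}$.*

*Proof.* Let $D_k=\langle\omega_k,v_{k+1}-v_k\rangle\in[0.99h_k,1.01h_k]$. By (a),
$$\langle\omega_k,v_{k+2}-v_k\rangle\ge1.95D_k,\qquad\langle\omega_k,v_l-v_k\rangle\ge2D_k\quad(l\ge k+3).\tag{2.5}$$
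Put $r_k=h_1(3/5)^{k-1}/100\le h_k/100$ and $p_k=r_k^2/(2D_k)\le r_k/100$. Define
$$g_k^\pm=-p_k\omega_k\pm\sqrt{r_k^2-p_k^2}\;e,\qquad M^\pm=\overline{\operatorname{conv}}\big(\{z\}\cup\{v_k-g_k^\pm:k\ge1\}\big),$$
and take $M_1=M^+$, $M_2=M^-$.

Step 1. $P_{M^\pm}v_k=v_k-g_k^\pm$.

Fix a sign and omit it. It suffices to check $\langle g_k,w-v_k+g_k\rangle\le0$ for each generator $w$ of $M$. For $w=z$ the left side is $p_k(2D_k-\langle\omega_k,z-v_k\rangle)$, which is negative by (b).

Let $w=v_l-g_l$ with $l\ne k$. Since $\|g_k\|=r_k$ and $\langle g_k,g_l\rangle\ge0.99r_kr_l$, the left side divided by $r_k^2$ is at most
$$\Phi=1-\frac{\langle\omega_k,v_l-v_k\rangle}{2D_k}-0.99\,(3/5)^{l-k}.$$
For $l=k+1$ we have $\Phi=0.5-0.594<0$. For $l\ge k+2$, (2.5) gives $\Phi<0$. For $l=k-j$ with $j\ge1$, condition (a) gives $\langle\omega_k,v_k-v_l\rangle\le1.01\,j\,0.99^{-j}h_k$. By Bernoulli's inequality,
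$$0.99^j\,\Phi\le1+0.52j-0.99\cdot1.65^j<0.$$

Step 2. The iterates are $\{v_n\}$.

By Step 1 and (2.1), the first two half-spaces computed at $v_k$ intersect in
$$K_k^1\cap K_k^2=\Big\{w+\xi e:\ w\in E,\ \ p_k\langle\omega_k,w-v_{k+1}\rangle\ge\sqrt{r_k^2-p_k^2}\,|\xi|\Big\}.$$
This set lies in $W_{k+1}$, and by (2.5) it contains every $v_l$ with $l>k$. By (c), so does $K_k^3$.

Suppose that an algorithm has generated $v_1,\dots,v_n$. Then $v_{n+1}\in K_1\cap\dots\cap K_n\cap W_n$. So the set onto which $v$ is projected contains $v_{n+1}$ and lies in $W_{n+1}$. Since $v_{n+1}=P_{W_{n+1}}v$, the next iterate is $v_{n+1}$. $\square$

The next lemma is the usual bisection estimate for areas; compare [21] and [14, (23)].

**Lemma 2.5.** *Let $G:H\to H$ be 2-Lipschitz, and let $\|x_m-x_n\|^2\le\phi_m-\phi_n$ for all $m>n$. If $1\le l-k\le2^p$, where $p\ge0$ is an integer, then*
$$\sum_{n=k}^{l-1}\langle Gx_n,x_n-x_{n+1}\rangle\le\langle Gx_k,x_k-x_l\rangle+p(\phi_l-\phi_k).$$

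*Proof.* The case $l-k=1$ is trivial. Otherwise split $[k,l]$ at $j$ into two intervals of length at most $2^{p-1}$ and use induction. The additional term is
$$\langle Gx_j-Gx_k,x_j-x_l\rangle\le2\|x_j-x_k\|\,\|x_l-x_j\|\le\phi_l-\phi_k.\qquad\square$$

Lacunary series are the classical examples of curves with divergent area [21, 10]. We need a lower bound on every interval. To obtain one we subtract the increments of an auxiliary function, in the spirit of the lifts in [13].

**Lemma 2.6.** *The functions*
$$w(t)=\sum_{j\ge0}2^{-j}e^{\mathbf i4^jt},\qquad\psi(t)=\sum_{0\le j<k}2^{-j-k}\,\frac{4^k+4^j}{4^k-4^j}\,\sin\big((4^k-4^j)t\big)$$
*are $\frac12$-Hölder on $[0,1]$, with $|w|\le2$ and $|\psi|\le3$. For $0\le s<t\le1$ and $h=t-s$,*
$$\operatorname{Im}\big(\overline{w(s)}w(t)\big)-\psi(t)+\psi(s)\ge\tfrac13h\log(1/h)-100h.\tag{2.6}$$

*Proof.* The uniform bounds follow by summing geometric series. Splitting the sum at $4^jh=1$ gives
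$$S(h):=\sum_j2^{-j}\min\{1,4^jh\}\le4\sqrt h.$$
The increments of $w$ and $\psi$ are at most $2S(h)$ and $7S(h)$, which proves the Hölder property.

We have $\operatorname{Im}(\overline{w(s)}w(t))=\sum_{j,k}2^{-j-k}\sin(4^kt-4^js)$. The diagonal terms contribute
$$\sum_j4^{-j}\sin(4^jh)\ge\tfrac12h\log_4(1/h)-\tfrac43h.$$
For $j<k$, put $a=4^jh/2$ and $b=4^kh/2\ge4a$. The terms $(j,k)$ and $(k,j)$, together with the corresponding term of $\psi$, contribute $2^{1-j-k}\cos\big((4^k-4^j)\frac{s+t}2\big)\chi$ to the left side of (2.6), where
$$\chi=\sin(b+a)-\frac{b+a}{b-a}\sin(b-a)=\frac{2ab}{b-a}\Big(\cos b\,\frac{\sin a}a-\frac{\sin b}b\cos a\Big).$$
Thus $|\chi|\le\frac{16}3\min\{1,a\}$. If $b\le1$, both products in the last bracket lie in $[1-b^2,1]$, so $|\chi|\le\frac83ab^2$. In all cases $|\chi|\le6\min\{1,a\}\min\{1,b\}$. The off-diagonal terms therefore total at most $6S(h)^2\le96h$ in absolute value, and (2.6) follows. $\square$

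## 3. MAIN RESULTS

### 3.1. Both algorithms for the generalized split feasibility problem

**Theorem 3.1.** *For constant steps,*
$$\nu_{\rm H}\asymp\nu_{\rm S}\asymp\lambda^{-2}+\lambda^2\delta^{-4}.$$
*If $\{\delta_n/\lambda_n\}$ is monotone, then each algorithm solves every problem if and only if*
$$\sum_n\min\{\lambda_n,\delta_n^2/\lambda_n\}^2=\infty.$$
*Sufficiency does not require monotonicity. The lower bounds and necessity hold already for $N=3$ in $\ell^2$.*

*Proof.* Step 1. Sufficiency and the upper bounds.

These follow from Lemmas 2.3 and 2.2(3), since $\theta^{-2}=\max\{\lambda^{-2},\lambda^2\delta^{-4}\}$.

Step 2. There is a problem on which both algorithms stall in each of the following cases:

(I) $\sum\lambda_n^2\le c$;

(II) $\{\delta_n/\lambda_n\}$ is nonincreasing, $\delta_1/\lambda_1\le c$ and $\sum\delta_n^4/\lambda_n^2\le c$.

In case (I) put $\eta_n=\lambda_n$ and $\rho_n=0$. In case (II) put $\eta_n=\delta_n^2/\lambda_n$ and $\rho_n=\delta_n/\lambda_n$. Let $\beta=10^{-7}$. For $c\le\alpha\beta/3$ there is a mesh with
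$$\beta h_n\ge2\eta_n^2+\rho_n-\rho_{n+1}.$$
Let $E=\mathbb R^2\oplus\ell^2$, let $\{f_n\}$ be the standard basis of $\ell^2$, and set $z=0$ and
$$v_n=(\xi_n,\zeta_n,b_nf_n),\qquad\xi_n=1-\sigma_{1n},\quad\zeta_n=\rho_n\xi_n,\quad b_n=\sqrt{\beta h_n}.$$
Let $M_3$ be the plane $\mathbb R^2\subset E\oplus\mathbb Re$. In case (I), take $T_3=0$ and $B_3=0$. In case (II), let $T_3$ be the orthogonal projection onto the first axis, and let $B_3(\xi,\zeta)=(\zeta,-\xi)$.

Claim 1. Conditions (a) and (b) of Lemma 2.4 hold.

For $k<l$ we have $0\le\zeta_k-\zeta_l\le2\beta\sigma_{kl}$. For $j\ge2$,
$$|\langle b_jf_j-b_1f_1,\ b_lf_l-b_kf_k\rangle|\le b_k^2+b_l^2\le3\beta\sigma_{kl}.$$
Since $\sigma_{1j}\ge\alpha$, it follows that
$$|\langle v_j-v_1,v_l-v_k\rangle-\sigma_{1j}\sigma_{kl}|\le(4\beta^2+3\beta/\alpha)\,\sigma_{1j}\sigma_{kl}\le0.004\,\sigma_{1j}\sigma_{kl}.$$
The choice $k=1$, $l=j$ shows that $\|v_j-v_1\|^2/\sigma_{1j}^2\in[0.996,1.004]$. Dividing by $\|v_j-v_1\|$ gives (a). The first coordinate of $\omega_k$ is at most $-0.99$, so $\langle\omega_k,-v_k\rangle\ge0.99\xi_k-\zeta_k-b_k\ge0.9$. This gives (b).

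Claim 2. Condition (c) holds.

In case (I), $g_k^3=(\eta_k\xi_k,0,b_kf_k)$. In case (II),
$$y_k^3=(\xi_k,(1-\lambda_k)\zeta_k,0),\qquad t_k^3=(1-\delta_k^2)y_k^3-\delta_kB_3y_k^3.$$
Since $\lambda_k\zeta_k=\delta_k\xi_k$, the first-order terms cancel, leaving
$$g_k^3=\big(\eta_k\xi_k,\ \delta_k(1-\lambda_k)\eta_k\xi_k,\ b_kf_k\big).$$
In both cases the first two coordinates of $g_k^3$ lie in $[0,\eta_k]$. As $\xi_n$ and $\zeta_n$ are nonincreasing, for $l>k$ we obtain
$$\langle g_k^3,v_k-v_l\rangle\ge b_k^2\ge\eta_k^2+\tfrac12b_k^2\ge\tfrac12\|g_k^3\|^2.$$

Lemma 2.4 now gives a problem with iterates $\{v_n\}$. Since $R_3(v_n)\ge\xi_n\ge0.96$ and $d\le\|v_1\|\le2$, both algorithms stall.

Step 3. Necessity and the lower bounds.

Suppose that $\sum\theta_n^2<\infty$. If $\delta_n/\lambda_n$ is nondecreasing, then $\sum\lambda_n^2<\infty$, and (I) holds after multiplying $\lambda_n$ by a small constant. If it is nonincreasing, then $\sum\delta_n^4/\lambda_n^2<\infty$, and (II) holds after multiplying $\delta_n$ by a small constant. Remark 2.1 gives a problem that neither algorithm solves.

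For constant steps with $\delta\ge\lambda$, case (I) and Remark 2.2 give $\nu_{\rm H},\nu_{\rm S}\ge c\lambda^{-2}=c\theta^{-2}$. If $\delta<\lambda$, apply case (II) and Remark 2.2 to the steps $(\lambda,c\delta)$, and then Remark 2.1 with $\gamma=c$. This gives $R(v_n)\ge cd/4>\varepsilon d$ for all $n\le c\theta^{-2}$. $\square$

### 3.2. The hybrid algorithm for separated problems

**Theorem 3.2.** *For constant steps with $\delta\le\lambda$, we have $\nu_{\rm H}^{\rm sep}\asymp\delta^{-2}$. If $\{\delta_n/\lambda_n\}$ is bounded, then (H) solves every separated problem if and only if $\sum\delta_n^2=\infty$. The lower bound and necessity hold already for two linear equations in $\mathbb R^4$.*

*Proof.* Sufficiency and the upper bound follow from Lemmas 2.3 and 2.2(3). By Remarks 2.1 and 2.2, it remains to produce a stall when $\Sigma:=\sum\delta_n^2\le c$.

Take $H_1=\mathbb C^2$, $v=(1,\delta_1)$, and two equations with
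$$B_\pm(\xi,x)=(\pm\mathbf i\xi,\mathbf ix).$$
Then $\mathcal D=\{0\}$ and $R(v_n)=\|v_n\|$. All constants in the $O$-terms below are absolute.

Step 1. Reduction to $E=\mathbb R\times\mathbb C$.

We have $g_n^\pm=\delta_n(B_\pm v_n+\delta_nv_n)$. Suppose that $v_n=(\xi_n,x_n)\in E$. Conjugation of the first coordinate fixes $v$, preserves $W_n$ and interchanges the two half-spaces (2.1). Hence $v_{n+1}\in E$, and it is the projection of $v$ onto
$$\{z\in E\cap W_n:\langle q_n,v_n-z\rangle\ge\delta_nm_n\},$$
where $q_n=(0,\mathbf ix_n)+\delta_nv_n$ and $m_n=\frac12(1+\delta_n^2)\|v_n\|^2$. Since $q_1=\delta_1(1,\mathbf i+\delta_1)$,
$$v_2=v-\frac{m_1}{2+\delta_1^2}(1,\mathbf i+\delta_1)=\big(\tfrac34,-\tfrac{\mathbf i}4\big)+O(\delta_1).\tag{3.1}$$
For small $c$, this point belongs to
$$\Omega=\big\{(\xi,x)\in E:\ |\xi-\tfrac34|\le0.01,\ \ \big||x|-\tfrac14\big|\le0.01\big\}.$$

Step 2. Two quantities are almost conserved in $\Omega$.

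Let $v_n\in\Omega$, and put $a_n=v-v_n$. Then
$$\eta_n:=\frac{\langle q_n,a_n\rangle}{\|a_n\|^2}=\frac{\langle\mathbf ix_n,\delta_1\rangle+\delta_n\langle v_n,a_n\rangle}{\|a_n\|^2}=O(\sqrt\Sigma).$$
So $q_n'=q_n-\eta_na_n$ has norm at least $1/5$, and $\beta_n:=\delta_nm_n/\|q_n'\|^2=O(\delta_n)$. The point $v_n-\beta_nq_n'$ lies on the boundaries of both half-spaces in Step 1. Moreover,
$$v-(v_n-\beta_nq_n')=(1-\beta_n\eta_n)a_n+\beta_nq_n\tag{3.2}$$
is a nonnegative combination of their outer normals. Thus $v_{n+1}=v_n-\beta_nq_n'$. In particular $1-\xi_{n+1}\ge1/5$, and $q_n'\perp a_n$ gives
$$\phi_{n+1}-\phi_n=O(\delta_n^2).$$

Let $\pi_n=\langle a_n,v_n\rangle/(1-\xi_n)$, so that $(\pi_n,0)$ is the point where the boundary of $W_n$ meets the first axis. Take the inner product of (3.2) with $(\pi_n,0)-v_{n+1}$, which is orthogonal to $a_n$. We get
$$(\pi_n-\pi_{n+1})(1-\xi_{n+1})=\beta_n\delta_n\big(\pi_n\xi_n-\|v_n\|^2+m_n\big).$$
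Hence $\pi_{n+1}-\pi_n=O(\delta_n^2)$.

Step 3. The iterates remain in $\Omega$.

Suppose that $v_2,\dots,v_n\in\Omega$. By (3.1) and Step 2,
$$\phi_{n+1}=\tfrac18+O(\sqrt\Sigma),\qquad\pi_{n+1}=\tfrac12+O(\sqrt\Sigma).$$
The identity $\langle a_{n+1},v_{n+1}\rangle=\langle a_{n+1},v\rangle-\phi_{n+1}$ gives
$$(1-\xi_{n+1})(1-\pi_{n+1})=\phi_{n+1}+O(\delta_1).$$
Therefore $1-\xi_{n+1}=\frac14+O(\sqrt\Sigma)$, and
$$|x_{n+1}|^2=\phi_{n+1}-(1-\xi_{n+1})^2+O(\delta_1)=\tfrac1{16}+O(\sqrt\Sigma).$$
For small $c$, this gives $v_{n+1}\in\Omega$. By induction, $\|v_n\|\ge0.74\ge d/4$ for all $n$. $\square$

### 3.3. The shrinking algorithm for separated problems

**Theorem 3.3.** *For constant steps, $\nu_{\rm S}^{\rm sep}\asymp\mu^{-1}\log(1/\mu)$, where $\mu=\min\{\lambda,\delta\}$. If $\{\lambda_n\}$ and $\{\delta_n\}$ are nonincreasing, then (S) solves every separated problem if and only if*
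$$\sum_n\frac{\lambda_n}{\log(n+1)}=\infty\quad\text{and}\quad\sum_n\frac{\delta_n}{\log(n+1)}=\infty.\tag{3.3}$$
*Sufficiency does not require monotonicity. The lower bound and necessity hold already in $\mathbb R^5$, for two constraints and one affine mapping.*

*Proof.* Step 1. A weighted residual estimate.

If $i$ is a fixed point condition, put $G=A^*(I-T_i)A$ and $\tau_n=\lambda_n$. If it is an equation, put $G=B_i$ and $\tau_n=\delta_n$. In both cases $G$ is 2-Lipschitz and $Gz^*=0$. We claim that
$$\|Gv_n\|\ge\frac{R_i(v_n)^2}{2d},\qquad\frac{\tau_n}8\|Gv_n\|^2\le\langle Gv_n,v_n-v_{n+1}\rangle+4\|v_n-v_{n+1}\|^2.\tag{3.4}$$
For a fixed point condition these follow from (2.2) and (2.1), since $g_n^i=\tau_nGv_n$.

For an equation, $R_i(v_n)=\|Gv_n\|\le d$, which gives the first inequality. Also $g_n^i=\tau_nGu_n^i$ and $\|Gu_n^i-Gv_n\|\le\tau_n\|Gv_n\|$. Hence $\|Gu_n^i\|\ge\frac12\|Gv_n\|$ and
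$$\|Gu_n^i-Gv_n\|\le2\|g_n^i\|\le4\|v_n-v_{n+1}\|.$$
The second inequality now follows from (2.1).

Let $n_j=2^{2^j}$ for $j\ge0$. By (3.4) and Lemmas 2.2 and 2.5,
$$\frac18\sum_{n_j\le n<n_{j+1}}\tau_n\|Gv_n\|^2\le2d^2+(2^{j+1}+4)(\phi_{n_{j+1}}-\phi_{n_j}).$$
Divide by $2^j$ and sum over $j$. The right sides total at most $10d^2$, so
$$\sum_{n\ge2}\frac{\tau_nR_i(v_n)^4}{\log_2(n+1)}\le320\,d^4.\tag{3.5}$$

Step 2. Sufficiency and the upper bound.

By Lemma 2.2(2), $\{v_n\}$ is Cauchy, so each $R_i(v_n)$ converges. For a constraint, $R_i(v_n)=\|g_n^i\|\to0$. For the other indices the limit is zero by (3.3) and (3.5). Lemma 2.2(3) gives sufficiency.

For constant steps, let $J=\lceil36/\varepsilon^2\rceil$, and suppose that $R(v_n)>\varepsilon d$ for all $n\le Jm$, where $m\ge1$. There is a $k\in\{1,1+m,\dots,1+(J-1)m\}$ with $\phi_{k+m}-\phi_k\le d^2/J$. Hence $\|v_n-v_k\|\le\varepsilon d/6$ for $k\le n\le k+m$.

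Choose $i$ with $R_i(v_k)>\varepsilon d$. It is not a constraint, because $\|g_k^i\|\le\varepsilon d/3$. Since $R_i(v_n)\ge\varepsilon d/2$ for $k<n\le k+m$, (3.5) gives
$$m\le5120\,\varepsilon^{-4}\mu^{-1}\log_2(Jm+2).$$
Thus $m\le C(\varepsilon)\mu^{-1}\log(1/\mu)$, which proves the upper bound.

Step 3. A curve along which an affine mapping accumulates area.

Let $E=\mathbb R\oplus\mathbb C\oplus\mathbb R$. On $H_1=E\oplus\mathbb Re$ define
$$G\big((\xi,x,\zeta)+\eta e\big)=(0,(1-\mathbf i)x,\zeta-1)\in E.$$
Then $I-G$ is nonexpansive, $G$ is monotone and $\sqrt2$-Lipschitz, and $G$ vanishes at $z=(1,0,1)$. Let $f(\xi,x,\zeta)=\frac12|x|^2+\frac12(\zeta-1)^2$. For $p,p'\in E$ with complex coordinates $x,x'$, convexity of $f$ gives
$$\langle Gp,p-p'\rangle\ge f(p)-f(p')+\operatorname{Im}(\bar xx').\tag{3.6}$$

With $w,\psi$ from Lemma 2.6, a small $\beta>0$ and $t\in[0,1]$, define
$$Q(t)=214-2t\psi(t)+t|w(t)|^2,\qquad Z(t)=\frac{\beta^2Q(t)}{1+\sqrt{1-\beta^2tQ(t)}},$$
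$$\omega(t)=\Big(\sqrt{1-\beta^2|w(t)|^2-Z(t)^2},\ \beta w(t),\ Z(t)\Big),\qquad p(t)=t\,\omega(t).$$
The supremum norms and $\frac12$-Hölder constants of $\beta w$ and $Z$ tend to zero with $\beta$. We may thus fix an absolute constant $\beta$ such that the unit vectors $\omega(t)$ are well defined and
$$\|\omega(t)-\omega(s)\|^2\le\frac{|t-s|}{300},\qquad\|\omega(t)-(1,0,0)\|\le\frac1{10}.\tag{3.7}$$
Since $(1-tZ(t))^2=1-\beta^2tQ(t)$, we have $f(p(t))=\frac12-\beta^2(107t-t^2\psi(t))$. For $s<t$ and $h=t-s$,
$$t^2\psi(t)-s^2\psi(s)=st\big(\psi(t)-\psi(s)\big)+h\big(t\psi(t)+s\psi(s)\big).$$
Combining these identities with (3.6), (2.6) and $|\psi|\le3$ yields
$$\langle Gp(s),p(s)-p(t)\rangle\ge\beta^2\Big(h+\frac{st}3\,h\log\frac1h\Big).\tag{3.8}$$

Step 4. Let $\{\tau_n\}$ be $\{\lambda_n\}$ or $\{\delta_n\}$. If $\sum\tau_n/\log(1/\tau_n)\le c$, there is a separated problem on which both algorithms stall.

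Take $M_3=H_1$. If $\tau_n=\lambda_n$, let $T_3=I-G$ and $B_3=0$. If $\tau_n=\delta_n$, let $T_3=I$ and $B_3=G/2$. Put
$$c_1=\frac{\alpha^2\beta^2}3,\qquad a_n=\frac{4\tau_n}{c_1\log(1/\tau_n)}.$$
For small $c$ all the $\tau_n$ are small, so that $a_n\le\sqrt{\tau_n}$ and $\sum a_n\le\alpha$. Choose a mesh with $h_n\ge a_n$, and set $s_n=\sigma_{1n}$ and $v_n=p(s_n)$. Then $v_1=0$ and $\omega_j=\omega(s_{j+1})$.

Claim 1. Conditions (a) and (b) of Lemma 2.4 hold.

By (3.7),
$$|\langle\omega(s),p(t)\rangle-t|=\tfrac t2\|\omega(s)-\omega(t)\|^2\le|s-t|/600.$$
For $j\in\{k,l\}$, both $|s_{j+1}-s_k|$ and $|s_{j+1}-s_l|$ are at most $3\sigma_{kl}$. This proves (a). Also $\langle\omega_k,z-v_k\rangle\ge1-\frac{\sqrt2}{10}-\frac1{25}\ge3h_k$, which is (b).

Claim 2. Condition (c) holds.

Let $k<l$. If $k\ge2$, then $s_ks_l\ge\alpha^2$. If $k=1$, then $\sigma_{kl}\ge\alpha$. In either case (3.8) and the monotonicity of $h\log(1/h)$ on $(0,\frac1{25}]$ give
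$$\langle Gv_k,v_k-v_l\rangle\ge c_1\sigma_{kl}\log\frac1{\sigma_{kl}}\ge c_1a_k\log\frac1{a_k}\ge2\tau_k.$$
Since $\|G0\|=1$ and $\|v_k\|\le1/25$, we have $0.94\le\|Gv_k\|\le1.06$. If $\tau_n=\lambda_n$, then $g_k^3=\tau_kGv_k$ and (c) follows. If $\tau_n=\delta_n$, then $g_k^3=\frac12\tau_kGu_k^3$ and $\|Gu_k^3-Gv_k\|\le\tau_k$. Therefore
$$\langle Gu_k^3,v_k-v_l\rangle\ge\tau_k\ge\tfrac14\tau_k\|Gu_k^3\|^2,$$
which is (c).

Lemma 2.4 gives a separated problem in $\mathbb R^5$ with iterates $\{v_n\}$. Here $d\le\|z\|=\sqrt2$ and $R_3(v_n)\ge0.47$, so both algorithms stall.

Step 5. Necessity and the lower bound.

The lower bound follows from Step 4 and Remark 2.2, applied to the smaller step. Now suppose that $\{\tau_n\}$ is nonincreasing and $\sum\tau_n/\log(n+1)<\infty$. Then $n\tau_n/\log(n+1)$ is bounded, so $\tau_n\le(n+1)^{-1/2}$ for large $n$. Hence $\sum\tau_n/\log(1/\tau_n)<\infty$. Step 4 applies to $\{\gamma\tau_n\}$ for every sufficiently small $\gamma>0$, and Remark 2.1 completes the proof. $\square$

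**Remark 3.1.** In [6, (3.10)], the inequality of Lemma 2.2(2) is asserted also for (H). It is false for that algorithm. Otherwise Steps 1 and 2 above would give $\nu_{\rm H}^{\rm sep}=O(\delta^{-1}\log(1/\delta))$ for $\lambda=\delta$, contrary to Theorem 3.2. The conclusion of Theorem 1.1 is unaffected, since the argument of Lemma 2.2(3) does not use this inequality.

## 4. APPLICATIONS

Equilibrium problems and optimization problems, the two applications considered in [6], have different thresholds.

Let $Q\subset H_2$ be nonempty, closed and convex. Call $\mathcal G:Q\times Q\to\mathbb R$ an *equilibrium bifunction* if it is monotone, vanishes on the diagonal, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second. Its *resolvent* sends $x$ to the unique $p\in Q$ such that
$$\mathcal G(p,y)+\langle y-p,p-x\rangle\ge0\quad\text{for all }y\in Q.$$
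The resolvent is firmly nonexpansive, and its fixed points are the equilibria of $\mathcal G$ [7].

**Theorem 4.1.** *Let $\{\lambda_n\}$ be nonincreasing. Consider the separated problems consisting of constraints and of fixed point conditions for resolvents of equilibrium bifunctions. Then (S) solves all of them if and only if $\sum\lambda_n/\log(n+1)=\infty$.*

*Proof.* Step 2 of Theorem 3.3 gives sufficiency, because the series in $\delta_n$ is needed only for equations. The counterexample in Step 5 uses $T_3=I-\gamma G$, and we may take $\gamma\le\frac12$. This mapping is affine, bijective and firmly nonexpansive. Hence $\mathcal F=T_3^{-1}-I$ is affine and monotone, and $T_3$ is the resolvent of $\mathcal G(x,y)=\langle\mathcal Fx,y-x\rangle$. $\square$

**Theorem 4.2.** *Let $\lambda_n=\delta_n=\tau_n$. Consider the separated problems in which every $B_i$ and every $I-T_i$ is the gradient of a convex function; projections and proximal mappings are admissible choices of $T_i$. For both algorithms,*
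$$\sum_n\tau_nR(v_n)^4\le192Nd^4.$$
*Each algorithm solves all such problems if and only if $\sum\tau_n=\infty$.*

*Proof.* The inequalities (3.4) hold for both algorithms. Here $G$ is the gradient of a convex function $f$ that is minimized at $z^*$. Since $G$ is 2-Lipschitz, $f(v)-f(z^*)\le d^2$ and
$$\langle Gv_n,v_n-v_{n+1}\rangle\le f(v_n)-f(v_{n+1})+\|v_n-v_{n+1}\|^2.$$
Summing (3.4) gives $\sum\tau_n\|Gv_n\|^2\le48d^2$, and so $\sum\tau_nR_i(v_n)^4\le192d^4$. For a constraint, $R_i(v_n)=\|g_n^i\|\le d$, so $\sum R_i(v_n)^4\le4d^4$. This proves the estimate, and sufficiency follows from Lemma 2.2(3).

For necessity, take $N=1$, $M_1=H_1=\mathbb R$, $B_1=0$, $T_1=P_{\{0\}}$ and $v=1$. Both algorithms give $v_{n+1}=(1-\tau_n/2)v_n$, which tends to zero only if $\sum\tau_n=\infty$. $\square$

## 5. EXAMPLES AND DISCUSSION

**Example 5.1.** Let $\lambda_n=\frac12$ and $\delta_n=\frac12n^{-a}$ with $a\ge0$. Either algorithm solves all problems exactly when $a\le\frac14$. On separated problems, the exact range is $a\le\frac12$ for (H) and $a\le1$ for (S).

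**Example 5.2.** Let $\lambda_n=\delta_n$ be nonincreasing and equal to $1/(n(\log\log n)^b)$ for large $n$, where $b\ge0$. These steps are never summable. Nevertheless, (S) solves all separated problems only for $b\le1$.

**Discussion.** Our theorems compare with earlier results as follows.

(1) Any upper bounds for $\|A\|$ and $L$ give convergence, as stated in [6]. However, if $\|A\|$ is known to within a constant factor, overestimating $L$ by a factor $\kappa$ costs order $\kappa^4$ iterations in the worst case. Overestimating $\|A\|^2$ by the same factor lowers this to $\kappa^2$.

(2) For separated problems with monotone steps, (3.3) replaces the nonvanishing conditions of [6, 11, 19] by an exact condition. It lies strictly between two classical ones. Mann's iteration with steps in $(0,\frac12]$ converges weakly to a fixed point when $\sum\lambda_n=\infty$ [18]. The plain extragradient method needs $\sum\delta_n^2=\infty$, since for a quarter-turn of the plane it gives $\|x_{n+1}\|^2=(1-\delta_n^2+\delta_n^4)\|x_n\|^2$.

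(3) Our examples depend on the step sizes, and we have not optimized the constants or the dependence on $\varepsilon$. We have not determined the worst case for $N=1$, the analogue of Theorem 3.1 in a fixed finite dimension, or the order of $\nu_{\rm H}^{\rm sep}$ when $\lambda$ is much smaller than $\delta$.
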